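# Prescribing the Eigenvalues, Singular Values, and Diagonal of a Real Matrix Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weyl–Horn, Mirsky, and Sing–Thompson theorems decide when any two of the eigenvalues, singular values, and main diagonal of a matrix can be prescribed. We study the problem of prescribing all three for a real matrix. The three classical conditions together are not sufficient, already in order three. Our main theorem shows that deciding exact solvability is complete for the existential theory of the reals, when the input consists of two rational characteristic polynomials and a rational diagonal. The problem is therefore NP-hard and as hard as deciding an arbitrary system of real polynomial equations and inequalities. This holds even when the eigenvalues are real and distinct and all three classical conditions are satisfied. The appendix gives an explicit necessary and sufficient condition for real $3\times3$ matrices.

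## 1 Introduction

Suppose that a real $n\times n$ matrix has eigenvalues $\lambda_j$, singular values $\sigma_j$, and diagonal entries $d_j$, each listed by decreasing modulus. Three classical conditions relate these lists:

$$\prod_{j\le k}|\lambda_j|\le\prod_{j\le k}\sigma_j\quad(k\le n),\ \text{with equality for }k=n,\tag{1.1}$$

$$\sum_j\lambda_j=\sum_jd_j,\tag{1.2}$$

$$\sum_{j\le k}|d_j|\le\sum_{j\le k}\sigma_j\quad(k\le n),\qquad \sum_{j<n}|d_j|-|d_n|\le\sum_{j<n}\sigma_j-\sigma_n.\tag{1.3}$$

They are due to Weyl and Horn [17, 6], Mirsky [11], and Sing and Thompson [15, 16]. Each is also sufficient for its own pair of lists, provided the eigenvalues are closed under conjugation; see [8] for the real form of (1.1). This leads to the triple inverse eigenvalue and singular value problem.

> **(TIESP)** Given $\boldsymbol\lambda$, $\boldsymbol\sigma$, and $\mathbf d$, find a real matrix with eigenvalues $\boldsymbol\lambda$, singular values $\boldsymbol\sigma$, and main diagonal $\mathbf d$.

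Wu and Chu [18] approached this problem by a gradient flow and argued for its solvability, when $n\ge3$, on the basis of the classical conditions. Chiang, Lin, and Jin [3] developed a Riemannian Newton method for it, treated the $2\times2$ case, and asked for solvability conditions for structured problems of general order.

Two features separate the TIESP from the pairwise problems:

- The data fix the Frobenius norm of the symmetric part of the matrix. This gives a restriction that (1.1)–(1.3) miss (Example 2.1).
- Trading one partial sum of the diagonal against another can produce either a quadratic loss or a quadratic gain (Lemmas 2.3 and 2.4).

We show that these features suffice to encode every real polynomial system. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability over $\mathbb R$ of polynomial equations and inequalities with integer coefficients. It contains NP [9, 13]. To regard the TIESP as a decision problem, we specify $\mathbf d\in\mathbb Q^n$ and the characteristic polynomials of $A$ and $A^\top A$, with rational coefficients written in binary.

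**Theorem 1.1.** *Deciding whether the TIESP has a solution is $\exists\mathbb R$-complete under polynomial-time many-one reductions. It remains so for data that have real, nonzero, distinct eigenvalues and satisfy (1.1)–(1.3).*

Thus no necessary and sufficient condition can be checked in polynomial time unless $\mathrm P=\exists\mathbb R$. Solvability does not even have short, efficiently verifiable certificates unless $\mathrm{NP}=\exists\mathbb R$.

The closest hardness result we know is the NP-hardness of the real nonnegative inverse eigenvalue problem, due to Borobia and Canogar [2]. The TIESP has no sign constraints and no prescribed pattern. Our proof is guided by the principle of Miltzow and Schmiermann [10] that linear constraints, together with curved constraints of both signs, give $\exists\mathbb R$-hardness. Their theorem requires exact addition, which our construction does not supply, so we argue directly. We also use the standard device of repeated squaring [9, 13].

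Section 2 constructs three kinds of blocks. Section 3 assembles them into TIESP data, and section 4 proves Theorem 1.1. Section 5 contains concluding remarks. The appendix, which is independent of sections 2.2–4, solves the $3\times3$ case.

## 2 Symmetric parts and building blocks

### 2.1 Reduction to the symmetric part

Put $H(A)=(A+A^\top)/2$. We call the eigenvalues of $H(A)$ the *roots* of $A$. Let $\mathcal S(A)$ be the set of decreasingly ordered root vectors of all real matrices with the same eigenvalues and singular values as $A$.

Write $S_k(h)$ for the sum of the $k$ largest entries of $h$. As usual, $d\prec h$ means $S_k(d)\le S_k(h)$ for all $k$, with equality for $k=n$. Orthogonal similarity preserves eigenvalues and singular values. The Schur–Horn theorem [7] therefore gives

$$\text{the TIESP for }(\boldsymbol\lambda(A),\boldsymbol\sigma(A),d)\text{ is solvable}\iff d\prec h\text{ for some }h\in\mathcal S(A).\tag{2.1}$$

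Taking traces shows that every $h\in\mathcal S(A)$ satisfies

$$\sum h_j=\sum\lambda_j,\qquad 2\sum h_j^2=\sum\lambda_j^2+\sum\sigma_j^2.\tag{2.2}$$

In particular, if $t$ and $t+\xi$ both belong to $\mathcal S(A)$, then

$$\sum\xi_j=0,\qquad \sum t_j\xi_j=-\tfrac12\|\xi\|^2.\tag{2.3}$$

If $d\prec h$ and both vectors are decreasing, summation by parts gives $\sum d_j(h_j-d_j)\ge0$. Hence

$$\|h-d\|^2\le\|h\|^2-\|d\|^2.\tag{2.4}$$

**Example 2.1.** The lists $\boldsymbol\lambda=(16,12,8)$, $\boldsymbol\sigma=(24,16,4)$, and $\mathbf d=(23,12,1)$ satisfy (1.1)–(1.3), with all inequalities strict apart from the required determinant equality. However, $\|d\|^2=674$, whereas (2.2) gives $\|h\|^2=656$. By (2.4), there is no solution.

**Lemma 2.2.** *Let $A=A_1\oplus\cdots\oplus A_l$ be nonsingular, with the singular values of different blocks lying in disjoint intervals. Then $\mathcal S(A)$ consists of the sorted concatenations of vectors from $\mathcal S(A_1),\dots,\mathcal S(A_l)$.*

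*Proof.* Let $A_1$, of order $k$, have the largest singular values. Any real matrix with the data of $A$ is orthogonally similar to $\begin{bmatrix}B_1&E\\0&B_2\end{bmatrix}$, where $B_1$ has the eigenvalues of $A_1$. Then

$$\det(B_1B_1^\top+EE^\top)\le\prod_{j\le k}\sigma_j^2=\det(B_1B_1^\top).$$

Thus $E=0$, and $B_1$ has the $k$ largest singular values. Continue by induction. The reverse inclusion follows by taking direct sums. ∎

### 2.2 Flexible blocks

The roots of our first block can move in every way that (2.3) allows, but only over a short distance.

**Lemma 2.3.** *Let $t_1,\dots,t_p$, with $2\le p\le6$, be rationals with distinct absolute values. Let $R\ge100\max|t_j|$ and $\rho>0$ be rational, and let $t$ be the list*
$$t_1,\dots,t_p,\ R,\ 100R,\dots,100^{p-1}R,$$
*arranged decreasingly. One can compute in polynomial time a rational matrix $A$ with roots $t$, and a rational $\eta'>0$, such that:*

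*(a) the eigenvalues of $A$ are real and distinct, and its singular values lie in $(R/25,\,2\cdot100^{p-1}R)$;*

*(b) every $h\in\mathcal S(A)$ satisfies $\|h-t\|_\infty<\rho$;*

*(c) $t+\xi\in\mathcal S(A)$ whenever (2.3) holds and $\|\xi\|_\infty\le\eta'$.*

*Proof.* We seek $A=H+K$ with $H=\operatorname{diag}(t)$ and $K$ skew-symmetric. Up to a permutation, start with the direct sum of

$$\begin{bmatrix}t_j&R_j/4\\-R_j/4&R_j\end{bmatrix},\qquad R_j=100^{j-1}R.$$

Each summand has distinct real eigenvalues and singular values in $(R_j/25,2R_j)$. In order two, (2.2) determines the roots, so Lemma 2.2 gives $\mathcal S=\{t\}$ for this direct sum. By continuity and compactness, (a) and (b) hold on a nonempty open set of $K$.

Put $n=2p$ and $P=A^\top A$. Property (c) holds, for some $\eta'$, wherever

$$A\mapsto\big((\operatorname{tr}A^k)_{1\le k\le n},\ (\operatorname{tr}P^k)_{1\le k<n},\ (\operatorname{tr}H(A)^k)_{3\le k\le n}\big)$$

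is a submersion. Indeed, the first two groups determine the eigenvalues and singular values, and the third then determines the roots. Being a submersion is a Zariski-open condition on $K$, so it suffices to verify it for one $K$.

Take $K=\varepsilon K_1$, where all off-diagonal entries of $K_1$ are nonzero. A linear relation among the gradients has the form

$$c(H)+\pi(A^\top)+Aq(P)=0,$$

where $c\in\operatorname{span}(x^2,\dots,x^{n-1})$, $\deg\pi<n$, and $\deg q<n-1$. Put $f(x)=xq(x)$. Taking the commutator with $A^\top$ gives

$$[c(H),K]+f(A^\top A)-f(AA^\top)=0.\tag{2.5}$$

After division by $\varepsilon$, the off-diagonal entries of this linear system tend, as $\varepsilon\to0$, to equations equivalent to

$$\big(c(t_j)-c(t_k)\big)(t_j+t_k)=-2\big(f(t_j^2)-f(t_k^2)\big).$$

Summing around any triangle of indices shows that the points $(t_j,c(t_j))$ are collinear, so $c=0$. Then $f$ takes the same value at $n$ distinct points, so $f=0$. Hence (2.5) forces $c=f=0$ for small $\varepsilon\ne0$ as well. Since $A$ then has distinct eigenvalues, $\pi=0$.

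The radius in (c) can be chosen locally uniformly, so the admissible pairs $(K,\eta')$ form a set with nonempty interior. This set has a first-order description with a bounded number of variables and bounded degrees. Quantifier elimination and sampling of the open cells of a cylindrical decomposition find a rational point in it in polynomial time [1]. ∎

We call $R,\dots,100^{p-1}R$ the *private nodes* of the block.

### 2.3 A block with quadratic gain

In the next block, a first-order motion of the roots produces a second-order increase in the sum of the two largest. We call it a *pump*. Set $\kappa=555/7336$.

**Lemma 2.4.** *There is a real $4\times4$ matrix $G$ with roots $t=(15,5,-1,-11)$, distinct real eigenvalues, singular values in $[\sqrt3,22]$, and rational characteristic polynomials for $G$ and $G^\top G$, which has the following properties. For $t+\xi\in\mathcal S(G)$, put $g=\xi_1+\xi_2$.*

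*(a) If $\|\xi\|$ and $v\ge0$ are sufficiently small, $\xi_1\ge-v$, and $\xi_3+g/2\ge-v$, then*
$$g\le\kappa(v^2-v^3/10).$$

*(b) If $Z_0>0$ and $g_0<\kappa Z_0^2$, then for all small $\varepsilon>0$ there is $t+\xi\in\mathcal S(G)$ with*
$$g=\varepsilon^2g_0,\qquad \xi=\varepsilon Z_0(1,-1,-1,1)+O(\varepsilon^2).$$

*Proof.* We prescribe the characteristic polynomials of $G$ and $G^\top G-3I$ to be

$$\chi(z)=z^4-8z^3-54z^2+444z-699,\qquad z^2(z^2-560z+52600).$$

The signs of $\chi$ at $-8,0,3,4,10$ alternate, so its zeros are real and distinct. Put

$$w=h-2,\quad a=w^2+40,\quad b=-118w-119,\quad c=ha+b=w^3+2w^2-78w-39.$$

By (2.2), the characteristic polynomial of the symmetric part must have the form

$$p=p_0+\alpha_0+\alpha_1w,\qquad p_0=(w^2-169)(w^2-9).$$

Define

$$F_p(h,y)=(a+2yb)^2-(a^2-p)(12y^2-4hy+1)=p+f_1y+f_2y^2.$$

Here $f_1$ is cubic with leading coefficient $560$, and $f_2$ is quadratic with leading coefficient $52600$. Expansion gives

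$$\Delta_p:=f_1^2-4pf_2=16(a^2-p)\big(c^2-(h^2-3)p\big),$$

$$a^2-p_0=258w^2+79,\qquad c^2-(h^2-3)p_0=w^2(25w^2+322w+4585).\tag{2.6}$$

The conic $12y^2-4hy+1=0$ is parametrized by $h=(z^2+3)/(2z)$ and $y=1/(2z)$. On it, $\chi(z)=4z^2a+4zb$, and hence

$$16z^4F_p(h,y)=\chi(z)^2.\tag{2.7}$$

*Step 1: for small $\alpha_0,\alpha_1$, the polynomial $p$ is attained if and only if $\Delta_p\ge0$ on $\mathbb R$.*

Suppose that $A$ attains $p$. Write $H=H(A)$ and $A^\top A=3I+VV^\top$ with $V\in\mathbb R^{4\times2}$. The polynomial $\det(hI-H+yVV^\top)$ has degree at most two in $y$ and equals $p$ at $y=0$. On the conic, the matrix inside the determinant is $(zI-A)^\top(zI-A)/(2z)$. By (2.7), this polynomial is $F_p$. Thus

$$F_p=p\det(I+yM(h)),\qquad M(h)=V^\top(hI-H)^{-1}V.$$

Since $M(h)$ is real symmetric, $\Delta_p\ge0$.

Conversely, write $\Delta_p=u_1^2+u_2^2$ with real polynomials of degree at most three, and set

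$$M=\frac1{2p}\begin{bmatrix}f_1+u_1&u_2\\u_2&f_1-u_1\end{bmatrix}.$$

At a zero $h_j$ of $p$, the residue of $M$ has determinant zero and trace $f_1/p'=4ac/p'$. This trace is positive for $p$ near $p_0$, because $c$ takes the values $1482,-228,186,-884$ at $w=13,3,-3,-13$. The residue is therefore $v_jv_j^\top$ for a real vector $v_j$.

Let $V$ have rows $v_j^\top$, and put $H=\operatorname{diag}(h_j)$ and $P=3I+VV^\top$. Then $\det(hI-H+yVV^\top)=F_p$, and the leading coefficients of $f_1,f_2$ show that $P$ has the prescribed spectrum. By (2.7), $Q(z)=z^2I-2zH+P$ has determinant $\chi(z)^2$.

At a zero of $\chi$ we have $h\ne2$, since $\chi(1)\chi(3)\ne0$. There $\Delta_p(h)>0$ by (2.6), so $Q(z)$ has nullity one. Because $\det Q\ge0$, the single vanishing eigenvalue cannot change sign. As $Q(z)$ is positive definite for large $z$, it is positive semidefinite for all real $z$.

By a theorem of Hanselka and Sinn [5], also proved in [4, Corollary 4.2], a real symmetric matrix polynomial that is positive semidefinite on $\mathbb R$, and whose determinant is a nonzero square, factors as $U^\top U$ with $U$ real, square, and of half the degree. Normalizing the leading coefficient gives $Q(z)=(zI-A)^\top(zI-A)$. This $A$ has the required data. Taking $p=p_0$ defines $G$.

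*Step 2: the local shape of $\mathcal S(G)$.*

By (2.6), the condition in Step 1 says that, for $w$ near zero,

$$\alpha_0+\alpha_1w\le\frac{w^2(25w^2+322w+4585)}{w^2+4w+1}=4585w^2-18018w^3+O(w^4).$$

Minimizing over $w$, this becomes

$$\alpha_0\le-\frac{\alpha_1^2}{18340}-18018\Big(\frac{\alpha_1}{9170}\Big)^3+O(\alpha_1^4).\tag{2.8}$$

Write the zeros of $p$, in the variable $w$, as

$$X+Y+Z,\quad X-Y-Z,\quad -X+Y-Z,\quad -X-Y+Z.$$

Then $X^2+Y^2+Z^2=89$, the base point is $(8,5,0)$, and $g=2(X-8)$. Moreover,

$$\alpha_1=-8XYZ=-320Z+O(|gZ|+|Z|^3),$$

$$\alpha_0=(2X^2-89)^2-4Y^2Z^2-1521=1248g-100Z^2+O(g^2+Z^4).$$

In the local coordinates $(g,Z)$, condition (2.8) therefore reads

$$g\le\varphi(Z)=\kappa Z^2+\kappa'Z^3+O(Z^4),\qquad \kappa'=\frac{18018}{1248}\Big(\frac{32}{917}\Big)^3<\frac{\kappa}{100}.$$

Choosing $Z=\varepsilon Z_0$ and $g=\varepsilon^2g_0$ proves (b).

For (a), we may assume $g>0$. Then $5-Y\ge(25-Y^2)/10\ge g/2+Z^2/10$, so

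$$\xi_1\le Z-Z^2/10,\qquad \xi_3+g/2\le-Z-Z^2/10.$$

Thus $v\ge v_0:=|Z|+Z^2/10$. Finally, $v^2-v^3/10$ is increasing for small $v\ge0$, and

$$\kappa(v_0^2-v_0^3/10)=\kappa(Z^2+|Z|^3/10)+O(Z^4)\ge\varphi(Z).\qquad∎$$

### 2.4 A squaring block

Let

$$J=\begin{bmatrix}1/200&1/4\\-1/4&1\end{bmatrix}\oplus[1].$$

Its roots are $(1,1,1/200)$. Its eigenvalues are approximately $1,\,0.933,\,0.072$, and its singular values are approximately $1.059,\,1,\,0.064$.

**Lemma 2.5.** *Write the points of $\mathcal S(J)$ as $(1+b,\ 1-b-a,\ 1/200+a)$. If $b\ne0$, then $a>0$. Every sufficiently small $b\ge0$ occurs with $0\le a\le2b^2$.*

*Proof.* Equation (2.3) reads $0.995a=a^2+ab+b^2$, which proves the first assertion. For the second, it suffices to show that $\mathcal S(J)$ is connected and has more than one point.

Apply Theorem A.1. The singular values are distinct and positive, so its tetrahedron is nondegenerate. The inequalities (1.1) for $k=1,2$ are strict. By the Weyl–Horn theorem, the point $(c_1,c_2)$ is interior to the projection of the tetrahedron. The fiber over it is therefore a segment of positive length. ∎

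## 3 Construction of the data

We reduce from the realizability of simple order types: given a sign for each triple of indices, find points in the plane whose triples have those orientations. This problem is $\exists\mathbb R$-complete [12, 14]; see also [9]. It asks for $y\in\mathbb R^M$ such that

$$q(y)=\sum_{j,k}q_{jk}y_jy_k>0\qquad(q\in\mathcal Q),\tag{3.1}$$

where $\mathcal Q$ is a list of integer quadratic forms. By translation and scaling, a solvable instance has a solution in $(1,2)^M$. Let $m$ be the length of the instance.

The idea is as follows. By (2.3), moving a flexible block has a quadratic cost. Pumps refund almost exactly that cost, which forces the majorization inequalities to be nearly tight. The pump outputs are then nearly squares, and further flexible blocks impose linear equations on them.

For a finitely supported function $D$ on $\mathbb R$, call $\sum D(t)$ its *mass* and $\sum tD(t)$ its *moment*. Write $[t]$ for the unit mass at $t$. Let $\Pi(B)$ be the space of functions supported on $B$ with zero mass and moment.

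### 3.1 Linear equations between squares

Introduce a *cell* $(j,k)$ for each $1\le j,k\le M$. Introduce a further cell $\ell$ for each of the formal linear forms

$$W_{jk},\qquad 4Y_j-Y_k,\qquad \sum_{j,k}q_{jk}W_{jk}\quad(q\in\mathcal Q),\tag{3.2}$$

and one special cell $0$. Give each cell four indices of its own, using $i=1,\dots,N$ in total. Put

$$r_i=100^i,\qquad z_i=-10r_i,\qquad z_i'=z_i+r_i/\kappa\approx3.218\,r_i.$$

Let $Z_c$ be the set of the four points $z_i$ of cell $c$.

Any two coordinates are independent on the plane $\Pi(Z_c)$. Consequently, on that plane, $x_1x_2$ is a rational linear combination of $x_1^2,x_2^2,x_3^2$. For $e\in\mathbb R^N$, let $W_{jk}(e)$ be this linear combination of the first three coordinates of $e$ in cell $(j,k)$. Put $Y_j(e)=e_{(j,j),1}$. Each form $\ell$ in (3.2) is now a linear function of $e$.

Define the subspace $\mathcal L\subset\mathbb R^N$ by

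$$e_{(j,k),1}=Y_j(e),\qquad e_{(j,k),2}=Y_k(e),\qquad \ell(e)=\sum_{i\in\text{cell }\ell}e_i+\sum_{i\in\text{cell }0}e_i.\tag{3.3}$$

The next lemma will let us impose these equations.

**Lemma 3.1.** *Let $T$ be a finite set of positive rationals containing $1$ and $2$, and let $V\subset\Pi(T)$ be a rational subspace. In polynomial time one can construct a set $T'$ of rationals above $\max T$ and any given bound, and triples $B\subset T\cup T'$, such that $\mathcal W=\sum_B\Pi(B)$ satisfies*
$$\mathcal W\cap\mathbb R^T=V,\qquad \mathcal W+\mathbb R^T=\mathbb R^{T\cup T'}.$$

*Proof.* Treat each vector $D$ in a basis of $V$ separately. Write $D=\sum_{k=1}^lc_k[t_k]$ by listing its positive terms, then $C[1]$, then its negative terms, and finally $-C[1]$, where $C>\|D\|_1$. The numbers $M_k=1+\sum_{j\le k}c_j$, $0\le k<l$, are positive and distinct, and $M_l=M_0=1$.

For a large rational $u_0$, put

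$$u_k=\Big(u_0+\sum_{j\le k}c_jt_j\Big)\Big/M_k.$$

Then $u_l=u_0$, while $u_0,\dots,u_{l-1}$ are distinct and exceed all earlier points. Polynomially many bits suffice. Add the triples $\{t_k,u_{k-1},u_k\}$ and $\{1,2,u_0\}$.

The spaces of the first $l$ triples are spanned by

$$E_k=c_k[t_k]+M_{k-1}[u_{k-1}]-M_k[u_k],\qquad \sum_kE_k=D.$$

Consider a combination of the $l+1$ generators that vanishes at the new points. Vanishing at $u_1,\dots,u_{l-1}$ makes the coefficients of the $E_k$ equal. Vanishing at $u_0$ then makes the last coefficient zero. So the combination is a multiple of $D$, and restriction to the $l$ new points has rank $l$. Both assertions follow. ∎

Apply the lemma with

$$T=\{1,2,z_1',\dots,z_N'\},\qquad V=\{D\in\Pi(T):e(D)\in\mathcal L\},\qquad e(D)_i=(z_i'-z_i)D(z_i'),$$

and with $T'$ above $100r_N$.

### 3.2 The blocks

Our matrix $A$ is the direct sum of the following blocks. The parameters $0<\gamma\le1/20$ and $L$ are chosen in section 4.

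1. **Flexible blocks.** For each cell, take a *small block* on $Z_c$ and a *large block* on $Z_c\cup\{1,2\}$. Take a *wiring block* on each triple of Lemma 3.1. Assign their private nodes, block by block, as consecutive terms of one geometric sequence of ratio $100$, starting above $100$ times the modulus of every earlier node. Let $\omega_0$ be the last private node.
2. **Pumps.** For each $i$, take $r_iG/(1+\gamma_i)$, where $\gamma_i=\gamma$ in cell $0$ and $\gamma_i=0$ otherwise.
3. **Squaring blocks.** For $1\le k\le L$, take $\omega_kJ$, where $\omega_k=100^k\omega_0$.

Let $h^0$ be the sorted root vector of $A$. We call its entries the *base roots*. In Lemma 2.3, take $\rho$ to be one third of the least distance between distinct base roots. The singular value intervals of the blocks are disjoint. Hence Lemma 2.2 applies, and $A$ has real, nonzero, distinct eigenvalues.

The *main nodes* $t_1<\dots<t_\nu=\omega_0$ are the $z_i$, the points of $T\cup T'$, and the private nodes. Let $\mathcal P=\sum_B\Pi(B)$, where $B$ runs over the full node sets of the flexible blocks. Put $T_0=T\cup\{z_1,\dots,z_N\}$.

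**Lemma 3.2.** *A function $D$ of zero mass supported on $T_0$ belongs to $\mathcal P$ if and only if its moment is zero and $e(D)\in\mathcal L$. Every function of zero mass on the main nodes is congruent modulo $\mathcal P$ to one supported on $T_0$.*

*Proof.* In a decomposition of $D\in\mathcal P$ supported on $T_0$, each summand vanishes at its private nodes. The sum of the wiring summands vanishes on $T'$, so it belongs to $V$. The cell blocks do not meet the $z_i'$. Therefore $e(D)\in\mathcal L$.

Conversely, use the large blocks to cancel the values at the $z_i$. What remains lies in $V$. For the last assertion, first cancel the values at private nodes, and then use Lemma 3.1 to cancel those on $T'$. ∎

### 3.3 The diagonal

We choose $d$ so that only selected majorization inequalities, called *gates*, matter near $h^0$.

- An *ordinary gate* lies between each two consecutive main nodes. The one just above $z_i$ is placed at $-r_i/2$, the one just above $z_i'$ at $20r_i$, and the last at $3\omega_0/4$. The others are placed at midpoints.
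- A *guard gate* is placed at each $10r_i$.
- A *splitting gate* is placed at each $z_i$ and at each $\omega_k$, $k\ge1$. Exactly two base roots equal each of these numbers.

The *index* of a gate is the number of base roots strictly above it, plus one for a splitting gate. Its *value* at $h$ is $S_k(h)-S_k(h^0)$, where $k$ is its index. The top gate, at $\omega_L$, has index one.

Cut the list $h^0$ at the gate indices, and replace each segment by its average to obtain $\bar h$. For small rationals $\theta,\delta>0$, put

$$d=(1-\theta)h^0+\theta\bar h+\delta(1,-1,0,\dots,0).\tag{3.4}$$

This vector is decreasing.

A *configuration* is a choice of a point of $\mathcal S$ for each block. Its *displacements* are the differences from the base roots of the respective blocks. We write $h$ for the sorted list of all its roots.

**Lemma 3.3.** *Given a rational $0<\eta<\rho$, one can compute in polynomial time rationals $\theta,\eta'',\delta_0>0$ such that, for $0<\delta\le\delta_0$:*

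*(a) if $d\prec h$, then all displacements have modulus at most $\eta$, all gate values are nonnegative, and the top value is at least $\delta$;*

*(b) these gate inequalities imply $d\prec h$ whenever all displacements have modulus at most $\eta''$.*

*Proof.* Choose $\theta,\delta_0$ so that $\|d-h^0\|\le\eta/2$ and $\|h^0\|^2-\|d\|^2\le\eta^2/4$. If $d\prec h$, the gate inequalities follow from (3.4), and (2.4) gives $\|h-h^0\|\le\eta$.

It remains to assign these roots to blocks. By Lemma 2.3(b), each flexible root is near its own base root. Remove these roots, and treat the remaining blocks in decreasing order of scale. The two roots near $\omega_k$ exceed the norms of all smaller blocks, so they belong to $\omega_kJ$. Its trace identifies its third root. Likewise, all four base roots of a pump exceed the norms of smaller pumps in modulus. This proves (a).

For (b), consider an index inside a segment. If $h^0$ is not constant on the segment, then $S_k(d)<S_k(h^0)$ by a computable margin, which determines $\eta''$. If it is constant, the required inequality follows from the inequalities at the ends of the segment and the concavity of $k\mapsto S_k(h)$. ∎

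## 4 Solvability analysis

Consider a configuration with small displacements. Let $g_i$ be the total displacement of the two positive roots of pump $i$, and put $e_i=(z_i'-z_i)g_i$. Regard the displacement $\xi_B$ of a flexible block as a function on its nodes. Define

$$D=\sum_B\xi_B+\sum_ig_i\big([z_i']-[z_i]\big),\qquad T_j=\sum_{l>j}D(t_l).$$

Write the displacement of squaring block $k$ as $(b_k,-b_k-a_k,a_k)$. The ordinary gates then have values

$$T_1,\ \dots,\ T_{\nu-2},\ T_{\nu-1}-a_1,$$

and the gate at $\omega_k$ has value $b_k-a_{k+1}$, with $a_{L+1}=0$.

Let $\zeta_i,\zeta_i'$ be the displacements at $z_i$ of the small and large blocks, and let $(\xi_1,\dots,\xi_4)$ be the displacement of pump $i$. Its guard gate and the splitting gate at $z_i$ have values

$$T_++\xi_1,\qquad T_-+\xi_3+\max(\zeta_i,\zeta_i'),\tag{4.1}$$

where $T_+$ and $T_-$ are the values of the ordinary gates at $20r_i$ and $-r_i/2$.

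Finally, $D$ has zero mass. By (2.3), its moment is

$$s:=\sum_j(t_{j+1}-t_j)T_j=\sum_ie_i-\frac12\sum_B\|\xi_B\|^2.\tag{4.2}$$

**Theorem 4.1.** *There is a polynomial $P_0$ such that, for $\gamma=\eta=2^{-P_0(m)}$ and every $L\ge1$, solvability of the constructed TIESP implies solvability of (3.1).*

*Proof.* The constants in this proof depend only on $G$, the main nodes, and the forms (3.2). They arise from rational linear algebra of polynomial size, so Cramer's rule bounds them by $2^{\operatorname{poly}(m)}$. They do not depend on $\gamma$, $\eta$, or $L$. We may therefore take $\gamma$ and $\eta$ small relative to all of them.

Take a configuration with $d\prec h$, and apply Lemma 3.3(a). Since $b_L\ge\delta>0$, Lemma 2.5 and the gate inequalities give successively

$$a_L>0,\quad b_{L-1}>0,\quad\dots,\quad a_1>0,\quad T_{\nu-1}>0.$$

All $T_j$ are nonnegative. Thus $s>0$, and both $T_j$ and $\|D\|$ are $O(s)$.

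*Step 1: the pump outputs are nearly squares.* Put $x_i=(\zeta_i-\zeta_i')/2$. Since $\zeta_i+\zeta_i'=g_i+D(z_i)$,

$$\max(\zeta_i,\zeta_i')=|x_i|+g_i/2+O(s).$$

By (4.1), the rescaled Lemma 2.4(a) applies with $v=|x_i|+Cs=O(\eta)$. As $z_i'-z_i=r_i/\kappa$, it gives

$$\beta_i:=(1+\gamma_i)x_i^2-\frac{|x_i|^3}{10r_i}+C'\eta s-e_i\ge0.$$

Set

$$\mu=\sum_{i\in\text{cell }0}x_i^2,\qquad \tau=\gamma\mu.$$

Substitute in (4.2), using $(\zeta_i^2+\zeta_i'^2)/2\ge x_i^2$ and $NC'\eta\le1/2$. We obtain

$$\frac s2+\frac12\sum_{B\text{ wiring}}\|\xi_B\|^2+\sum_i\frac{|x_i|^3}{10r_i}+\sum_i\beta_i\le\tau.\tag{4.3}$$

All terms on the left are nonnegative. Hence $\mu>0$, and

$$\|D\|=O(\tau),\qquad \|x\|^3=O(\tau),\qquad e_i=x_i^2+O(\tau).$$

It follows that $\zeta_i=x_i+O(\|x\|^2)$. The displacement at a private node equals the value of $D$ there, so it is $O(\tau)$. By (2.3) for the small block, the restriction of $x$ to each cell is within $O(\|x\|^2)$ of a vector $\tilde x\in\Pi(Z_c)$. Consequently,

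$$e_i=\tilde x_i^2+O(\tau).\tag{4.4}$$

*Step 2: the linear equations nearly hold.* By (2.3) and (4.3), each wiring displacement is within $O(\tau)$ of its space $\Pi(B)$. Thus

$$D'=D-\sum_{B\text{ wiring}}\xi_B$$

is within $O(\tau)$ of $\mathcal P$. It is also within $O(\tau)$ of $\mathbb R^{T_0}$, and hence of the intersection of these two rational subspaces. Since $e(D')=e$, Lemma 3.2 gives $\tilde e\in\mathcal L$ with $\tilde e=e+O(\tau)$.

*Step 3: recovering a solution.* By (3.3) and (4.4), every form in (3.2) satisfies

$$\ell(\tilde e)\ge\mu-O(\tau)\ge\mu/2.$$

The forms $4Y_j-Y_k$ show that the numbers $y_j=\sqrt{Y_j(\tilde e)}$ are defined, with $y_j^2\ge\mu/6$ and $y_k\le2y_j$. In cell $(j,k)$, we have

$$|\tilde x_1|=y_j+O(\tau/y_j),\qquad |\tilde x_2|=y_k+O(\tau/y_k),\qquad W_{jk}(\tilde e)=\tilde x_1\tilde x_2+O(\tau).$$

Since $W_{jk}(\tilde e)\ge\mu/2$, the product $\tilde x_1\tilde x_2$ is positive. Hence $W_{jk}(\tilde e)=y_jy_k+O(\tau)$. For every $q\in\mathcal Q$, we conclude that

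$$q(y)\ge\mu/2-O(\gamma\mu)>0.\qquad∎$$

Fix these values of $\gamma$ and $\eta$. Choose a rational $0<\delta\le\min(\delta_0,\eta''/2,1/2)$ of polynomial size that is also small enough for Lemma 2.5.

**Theorem 4.2.** *There is a polynomial $P_1$ such that, for $L=P_1(m)$, solvability of (3.1) implies solvability of the constructed TIESP.*

*Proof. Step 1: choosing squares with room to spare.* Let $y\in(1,2)^M$ solve (3.1). In cell $(j,k)$, take the vector of $\Pi(Z_c)$ whose first two coordinates are $y_j,y_k$. All forms (3.2) are positive at the squared coordinates of these vectors.

Choose a sufficiently small nonzero vector in the plane of cell $0$, and then choose vectors in the planes of the cells $\ell$ with the norms required by (3.3). The squares of all the coordinates form a vector $e^0\in\mathcal L$ with positive sum.

Shrink the vector in cell $0$ slightly and enlarge all the others, keeping the total squared norm fixed. Then make a small perturbation within the planes, again keeping this norm, so that no coordinate vanishes. Since $\gamma>0$, the resulting $x$ satisfies

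$$\sum_ie_i^0=\|x\|^2,\qquad e_i^0<(1+\gamma_i)x_i^2\quad\text{for all }i.\tag{4.5}$$

*Step 2: opening the ordinary gates.* For each of the two blocks of cell $c$, choose $\psi_B$ supported on $Z_c$, with zero mass and moment $-\frac12\sum_{i\in c}x_i^2$. Put $\psi_B=0$ for wiring blocks, and define

$$\Gamma(e)=\sum_B\psi_B+\sum_i e_i\,\frac{[z_i']-[z_i]}{z_i'-z_i}.$$

By Lemma 3.2, $\Gamma(e^0)\in\mathcal P$. The linear map $e\mapsto(\sum e_i,\ e\bmod\mathcal L)$ is onto, because $e^0\in\mathcal L$ has nonzero sum. By Lemma 3.2 again, $\Gamma$ is an affine surjection onto the functions of zero mass modulo $\mathcal P$.

For sufficiently small $\beta>0$, there are therefore $e$ near $e^0$ and $\phi_B\in\Pi(B)$ such that

$$\Gamma(e)+\sum_B\phi_B=\beta\big([t_\nu]-[t_1]\big),$$

and $e$ still satisfies the strict inequalities in (4.5).

*Step 3: realizing the motion.* By Lemma 2.3(c), for small $\varepsilon>0$ we can choose

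$$\xi_B=\varepsilon x_B+\varepsilon^2(\psi_B+\phi_B)+O(\varepsilon^3).$$

Here $x_B$ is the cell vector for a small block, its negative for a large block, and zero for a wiring block. The displayed terms satisfy (2.3) through second order, so an $O(\varepsilon^3)$ correction satisfies it exactly.

Choose $0<Z_i<|x_i|$ with $e_i<(1+\gamma_i)Z_i^2$. The rescaled Lemma 2.4(b) gives pump $i$ the displacement $\varepsilon Z_i(1,-1,-1,1)+O(\varepsilon^2)$, with $g_i=\varepsilon^2e_i/(z_i'-z_i)$.

Every $T_j$ is now $\varepsilon^2\beta+O(\varepsilon^3)$. The two values in (4.1) are

$$\varepsilon Z_i+O(\varepsilon^2),\qquad \varepsilon(|x_i|-Z_i)+O(\varepsilon^2).$$

For small $\varepsilon$, all these numbers are positive and all displacements are at most $\eta''$.

*Step 4: the squaring blocks.* Consider the configurations of the flexible blocks and pumps that have displacements at most $\eta''$, nonnegative $T_j$, and nonnegative values (4.1). Adjoin a variable $u$ with $uT_{\nu-1}\ge1$. By Step 3, this gives a nonempty semialgebraic set. Using block entries and roots as unknowns, it has $\operatorname{poly}(m)$ variables, bounded degree, and coefficients of $\operatorname{poly}(m,L)$ bits.

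A nonempty semialgebraic set in $k$ variables, defined by polynomials of bounded degree with $B$-bit integer coefficients, contains a point of norm at most $2^{B\,2^{O(k)}}$; see [1] and [9, Theorem 3.4 and the following remark]. Hence one of these configurations has

$$T_{\nu-1}\ge2^{-\operatorname{poly}(m,L)\,2^{\operatorname{poly}(m)}}\ge2^{-2^L},$$

provided $L$ is a sufficiently large polynomial in $m$.

Set $b_L=\delta$. By Lemma 2.5, choose successively $0\le a_k\le2b_k^2/\omega_k\le b_k^2$ and $b_{k-1}=a_k$. These displacements are at most $2\delta\le\eta''$, and

$$a_1\le\delta^{2^L}\le T_{\nu-1}.$$

All gate inequalities hold. Lemma 3.3(b) and (2.1) finish the proof. ∎

**Proof of Theorem 1.1.** The TIESP belongs to $\exists\mathbb R$. Indeed, take the entries of $A$ and of the powers of $A$ and $A^\top A$ as unknowns, and impose the characteristic polynomials through Newton's identities.

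For hardness, choose the main nodes first, then $\gamma,\eta,L$, then the blocks, and finally $\theta,\eta'',\delta$. Each step takes polynomial time. The two characteristic polynomials are products of those of the blocks, so they are rational and computable in polynomial time. Theorems 4.1 and 4.2 show that this is a reduction from (3.1).

It remains to check the classical conditions. Condition (1.1) holds because $A$ exists, and (1.2) follows from (3.4). The singular values of $J$ satisfy $\sigma_1-\sigma_3=199/200$ and $\sigma_2=1$. Thus (1.3) holds for the singular values of $\omega_LJ$ and the diagonal $(\omega_L+\delta,\ \omega_L-\delta,\ \omega_L/200)$.

Replace this block by a real matrix with those singular values and that diagonal, and diagonalize the symmetric parts of the other blocks. The resulting matrix has singular values $\boldsymbol\sigma(A)$. Its diagonal majorizes $d$, and hence so do its roots. By (2.1), some real matrix has these singular values and diagonal $d$. Therefore (1.3) holds. ∎

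## 5 Conclusions

Any two of the eigenvalues, singular values, and diagonal of a real matrix are governed by a short explicit condition. Deciding whether all three can be prescribed exactly is $\exists\mathbb R$-complete, even for distinct real eigenvalues and pairwise compatible data.

The construction uses widely separated scales and very small feasibility margins. The theorem therefore does not settle approximate solvability or the case of bounded condition number. These are the natural settings in which to seek guarantees for numerical methods such as those of [3, 18].

## A Appendix

### A.1 The solvability of the TIESP for $3\times3$ matrices

Let $\boldsymbol\lambda$ be closed under conjugation, with elementary symmetric functions $c_1,c_2,c_3$. Assume the necessary condition $|c_3|=\sigma_1\sigma_2\sigma_3$. Let $\mathcal T$ be the convex hull of the at most four points

$$\big(s_1+s_2+s_3,\ \ s_1s_2+s_1s_3+s_2s_3,\ \ s_1^3+s_2^3+s_3^3\big),\qquad s_i=\pm\sigma_i,\quad s_1s_2s_3=c_3.$$

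Put

$$b=\frac{c_1^2}{2}-\frac{\sum\lambda_i^2+\sum\sigma_i^2}{4},\qquad \pi(x)=x^3-c_1x^2+bx,$$

and define the possibly empty interval

$$I=\Big\{\frac{\sum\lambda_i^3+3u}{12}-\frac{c_1^3}{3}+c_1b\ :\ (c_1,c_2,u)\in\mathcal T\Big\}.$$

**Theorem A.1.** *Under these assumptions, the root vectors of real $3\times3$ matrices with data $(\boldsymbol\lambda,\boldsymbol\sigma)$ are exactly the triples of zeros of $\pi-\iota$, for $\iota\in I$. The tetrahedron $\mathcal T$ is nondegenerate if the $\sigma_i$ are distinct and positive.*

*For $d_1\ge d_2\ge d_3$, the TIESP is solvable if and only if $\sum d_i=c_1$ and some $\iota\in I$ satisfies*
$$\pi\big(\max(d_1,x_+)\big)\le\iota\le\pi\big(\min(d_3,x_-)\big).$$
*Here $x_-\le x_+$ are the critical points of $\pi$, which are real when $I\ne\emptyset$.*

*Proof.* Fix signs with $s_1s_2s_3=c_3$. Every real matrix with singular values $\boldsymbol\sigma$ and determinant $c_3$ is orthogonally similar to $A=U\operatorname{diag}(s_1,s_2,s_3)$ with $U\in SO(3)$. Each diagonal entry of $U$ equals its cofactor. The trace of $A$, the sum of its principal $2\times2$ minors, and $\operatorname{tr}(A^\top A^2)$ are therefore

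$$\sum_is_iU_{ii},\qquad \sum_i\Big(\prod_{j\ne i}s_j\Big)U_{ii},\qquad \sum_is_i^3U_{ii}.$$

By Horn's theorem [7], the diagonals of $SO(3)$ fill the convex hull of the sign vectors with product one. These three quantities thus range exactly over $\mathcal T$. For distinct positive $\sigma_i$, the three linear forms are independent by a Vandermonde determinant in the $s_i^2$.

Now use (2.2), Newton's identities, and

$$4\operatorname{tr}H(A)^3=\operatorname{tr}A^3+3\operatorname{tr}(A^\top A^2).$$

They show that the attainable characteristic polynomials of $H(A)$ are precisely $\pi-\iota$ with $\iota\in I$.

When the sums agree, $d\prec h$ means $h_1\ge d_1$ and $h_3\le d_3$. We have $h_1\ge x_+$ and $h_3\le x_-$, and $\pi$ increases on each of $[x_+,\infty)$ and $(-\infty,x_-]$. These two inequalities are therefore equivalent to the displayed condition, and (2.1) completes the proof. ∎
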